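# ON THE ACCURACY OF THE DENOMINATOR IN CROSS-VALIDATED HAZARD RATE ESTIMATION

Claude

*Autonomous unpublished manuscript*

Kernel estimators of a hazard rate, or of a density from censored data, divide by an estimate $Q_n$ of a survival function $Q$. We ask how accurate $Q_n$ must be for bandwidth selection. Let the target be twice continuously differentiable, let the error be integrated over a compact interval on which $Q>0$, and let $n^\alpha(Q_n-Q)$ have a continuous weak limit. We find the limit law of the excess integrated square error of cross-validation for $0<\alpha<1/2$, and for $\alpha=1/2$ when $Q_n$ is asymptotically linear. The latter result corrects the variances in Patil (1993).

When $Q$ is smooth and strictly decreasing, and is estimated empirically from an independent sample of size $n^{2\alpha}$, $\alpha<1/2$, we obtain more. Cross-validation is locally asymptotically minimax, with the exact constant, among selectors based on this sample and the failure times. For $\alpha\le2/5$ none of these selectors is asymptotically optimal locally uniformly. For $\alpha<2/5$ the optimal bandwidth has one of two polynomial orders, each with limiting probability $1/2$. The cross-validation bandwidth itself keeps its usual limit law exactly when $\alpha>7/20$.

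*Key words and phrases.* Hazard rate, censored data, bandwidth, cross-validation, estimated weights, local asymptotic minimax bound.

**1. Introduction.** Kernel estimation of the hazard rate goes back to Watson and Leadbetter (1964) and, for censored data, to Tanner and Wong (1983), among others. The failures are smoothed after each has been divided by the estimated probability of being at risk. Density estimators for censored data have the same form with another divisor. Least squares cross-validation is asymptotically optimal in such problems [Marron and Padgett (1987), Sarda and Vieu (1991)].

Patil (1993) wrote all these targets as a ratio $\eta=g/Q$ and allowed any estimator $Q_n$ of $Q$ with uniform error of order $n^{-\alpha}$, $\alpha>2/5$. Extending Hall and Marron (1987a), he stated that the cross-validation bandwidth differs from the minimizer of integrated square error (ISE) by a relative amount of order $n^{-1/10}$, at a cost in ISE of order $n^{-1}$. His limit laws do not involve $Q_n$.

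Here we ask what accuracy of $Q_n$ is really needed, and what can be done when it is lacking. The question arises when failures and exposure come from different sources, such as a complete death register and a small survey. The case-cohort design of Prentice (1986) is of a similar kind.

We show that, to leading order, the error in $Q_n$ moves the ISE-optimal bandwidth through one linear functional, to which cross-validation does not respond. This holds whatever the dependence between $Q_n$ and the data. When the functional has a nondegenerate centered normal limit, $\alpha>2/5$ is necessary and sufficient for asymptotic optimality of cross-validation, but the rate $n^{-1/10}$ needs $\alpha\ge1/2$. Even at $\alpha=1/2$ the variances change, in three of Patil's four cases. For an independently sampled denominator we prove that no selector can reduce the resulting loss in the local minimax sense, and we locate further transitions at $\alpha=7/20$, $3/10$ and $1/4$.

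The closest second-order results known to us are those of Gámiz, Mammen, Martínez-Miranda and Nielsen (2016) and Gámiz, Martínez-Miranda and Nielsen (2019). They treat local linear hazard estimators with fully observed exposure, and their variances have the form that we find for the hazard rate at $\alpha=1/2$. For ordinary density estimation, Hall and Marron (1987b) proved that the rate $n^{-1/10}$ cannot be improved, and Hall and Johnstone (1992) showed that cross-validation misses the best constant for smooth densities. With a slow denominator it attains the best constant. Two of our mechanisms have precedents for dependent data: a low-frequency error separates the ISE-optimal bandwidth from the deterministic one [Claeskens and Hall (2002)], and correlated noise makes cross-validation undersmooth [Hart (1991)]. We know of no earlier limit laws or lower bounds for bandwidth selection with a slowly estimated denominator.

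Section 2 fixes the notation. Section 3 states the theorems and derives them from lemmas, which are proved in Section 4.

**2. Notation and estimator.** Let $(X_i,\Delta_i)$, $i\le n$, be i.i.d. randomly right-censored observations, with $\Delta_i=1$ for a failure. Let $F$ and $H$ be the continuous distribution functions of $X_i$ and of the censoring time, and write $P(X_i\in dx,\Delta_i=1)=g(x)\,dx$. For a nonincreasing function $Q$ with values in $[0,1]$, put
$$\eta=g/Q,\qquad v=\eta/Q .$$
Then $\eta$ is the hazard rate if $Q=1-F$, and the lifetime density if $Q=1-H$. Complete samples correspond to $H=0$. With $K_h(x)=h^{-1}K(x/h)$ and the convention $1/0=0$, the estimator is
$$\eta_n(x)=\frac1n\sum_{i=1}^n\frac{K_h(x-X_i)\Delta_i}{Q_n(X_i)} .$$

Let $w$ be the indicator of a compact interval $I=[T_0,T_1]$. Write $\langle f_1,f_2\rangle=\int_If_1f_2$, with norm $\|\cdot\|$, and let $\|\cdot\|_2$ be the norm of $L^2(\mathbb R)$. The ISE and the cross-validation score are
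$$\Gamma(h)=\|\eta_n-\eta\|^2,\qquad CV(h)=\|\eta_n\|^2-\frac2n\sum_{i=1}^n\frac{\eta_{ni}(X_i)w(X_i)\Delta_i}{Q_n(X_i)},$$
where $\eta_{ni}$ is $\eta_n$ without its $i$th summand. A bar, as in $\bar\eta_n$, $\bar\Gamma$ and $\overline{CV}$, means that $Q$ is used in place of $Q_n$. Put $M(h)=E\bar\Gamma(h)$.

Let $\hat h_0$, $\hat h_c$ and $h_0$ minimize $\Gamma$, $CV$ and $M$ over
$$\mathcal H_n=[n^{-1}\log n,\ 1/\log n].$$
The excess error of a bandwidth $h$ is $R(h)=\Gamma(h)-\Gamma(\hat h_0)$.

**3. Main results.** We use the following conditions.

C.1. $K$ is a symmetric probability density, supported in $[-1,1]$ and twice continuously differentiable on $\mathbb R$.

C.2. On a compact interval $J$ containing $I$ in its interior, $Q$ is continuous and positive and $\eta$ is twice continuously differentiable. Moreover, $B=\|\eta''\|^2>0$.

C.3. For some $0<\alpha\le1/2$, $n^\alpha(Q_n-Q)$ converges weakly, in the supremum norm on $J$, to a process $G$ with continuous paths.

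Condition C.3 allows any dependence between $Q_n$ and the data. Define
$$k=\tfrac12\int u^2K(u)\,du,\qquad a=\int K^2\int_Iv,\qquad b=k^2B,\qquad C_0=(a/4b)^{1/5},$$
so that $h_0\sim C_0n^{-1/5}$. The denominator enters through
$$\delta=n^{-\alpha},\qquad\rho=Q/Q_n-1,\qquad Z_n=\delta^{-1}\langle\eta'',\eta\rho\rangle\to_L Z=-\langle\eta'',vG\rangle .$$

For $\alpha<1/2$, rescale the bandwidth by $s(h)=kn^\alpha(h^2-h_0^2)$ if $\alpha>2/5$, and by $s(h)=kn^\alpha h^2$ otherwise. Put
$$\Lambda_\alpha(s)=\begin{cases}\frac52Bs^2,\quad s\in\mathbb R,&2/5<\alpha<1/2,\\ Bs^2+a(k/s)^{1/2},\quad s>0,&\alpha=2/5,\\ Bs^2,\quad s\ge0,&\alpha<2/5.\end{cases}$$
Let $s_\alpha(z)$ minimize $\Lambda_\alpha(s)+2sz$, and let $\ell_\alpha(s,z)$ be the excess of $\Lambda_\alpha(s)+2sz$ over its minimum in $s$.

THEOREM 3.1. *Under* C.1–C.3 *with $\alpha<1/2$,*
$$\big(s(\hat h_0),\ s(\hat h_c),\ n^{2\alpha}R(\hat h_c)\big)\to_L\big(s_\alpha(Z),\ s_\alpha(0),\ \ell_\alpha(s_\alpha(0),Z)\big).$$
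*In particular, with $Z_-=\max(-Z,0)$:*

(i) *If $\alpha>2/5$, then $n^{\alpha-2/5}\log(\hat h_c/\hat h_0)\to_LZ/(5kBC_0^2)$ and $n^{2\alpha}R(\hat h_c)\to_L2Z^2/(5B)$.*

(ii) *If $\alpha<2/5$, then $n^\alpha\hat h_0^2\to_LZ_-/(kB)$ and $n^{2\alpha}R(\hat h_c)\to_LZ_-^2/B$.*

(iii) *If $P(Z<0)>0$, then $\Gamma(\hat h_c)/\Gamma(\hat h_0)\to_P1$ if and only if $\alpha>2/5$.*

The next result covers the usual denominators. Put $L(u)=-uK'(u)$, $\Phi_0=2K*(L-K)$ and $\Phi_c=\Phi_0-2(L-K)$. Let $(\zeta_0,\zeta_c)$ be centered normal with $E\zeta_i\zeta_j=2C_0^{-1}\|v\|^2\int\Phi_i\Phi_j$, and put
$$\xi_n=\frac1n\sum_{i=1}^n\frac{(w\eta'')(X_i)\Delta_i}{Q(X_i)}-\langle\eta'',\eta\rangle+\delta Z_n .$$

THEOREM 3.2. *Assume* C.1–C.3 *with $\alpha=1/2$. Suppose that $\xi_n=n^{-1}\sum\psi(X_i,\Delta_i)+o_p(n^{-1/2})$, where $\psi$ is bounded with mean zero and variance $\tau^2$. Then, with $\xi\sim N(0,\tau^2)$ independent of $(\zeta_0,\zeta_c)$,*
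$$n^{1/10}\Big(\log\frac{\hat h_0}{h_0},\ \log\frac{\hat h_c}{h_0}\Big)\to_L-\frac{(\zeta_0+4kC_0^2\xi,\ \zeta_c)}{20bC_0^4},$$
$$nR(\hat h_c)\to_L\Big\{\frac{4\|v\|^2\int L^2}{5a}+\frac{2\tau^2}{5B}\Big\}\chi_1^2 .$$
*If $F<1$ on $J$, the assumptions on $Q_n$ hold in the following cases.*

(a) *For $Q_n=Q$, with $\tau^2=\tau_0^2:=\int_I(\eta'')^2v-\langle\eta'',\eta\rangle^2$.*

(b) *For the hazard rate with the empirical $Q_n$, with $\tau^2=\int_I(\eta'')^2v$.*

(c) *For the density with the Kaplan–Meier $Q_n$, with*
$$\tau^2=\tau_0^2-\int\Big(\int_t^\infty w\eta''\eta\Big)^2\frac{dH(t)}{(1-F(t))(1-H(t))}.$$

The remaining theorems concern a sampled denominator.

C.4. $Q_n(x)=m^{-1}\#\{j\le m:Y_j>x\}$, where the $Y_j$ are i.i.d. with survival function $Q$ and independent of the $(X_i,\Delta_i)$. Here $m/n^{2\alpha}\to1$ with $0<\alpha<1/2$. On $J$, $Q$ is twice continuously differentiable and $q=-Q'>0$.

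Conditions C.2 and C.4 imply C.3, with $Z\sim N(0,\sigma^2)$, where
$$\sigma^2=\operatorname{Var}\Psi(Y_1)>0,\qquad\Psi(y)=\int_{-\infty}^yw\eta''v .$$

A *selector* is an $\mathcal H_n$-valued function of the $Y_j$ and of the failure times that fall in $J$. Let $\mathcal P_n(c)$ consist of the models in which $g$ is unchanged on $J$ and the law of $Y_j$ is multiplied by $1+n^{-\alpha}\psi$, where
$$\psi\in C^1(\mathbb R),\qquad E\psi(Y_1)=0,\qquad\sup|\psi|+\sup|\psi'|\le c.$$
In such a model $P$, with survival function $Q_P$, we compute $\Gamma$, $\hat h_0$ and $R$ for the target $\eta_P=g/Q_P$. This target is within $O(n^{-\alpha})$ of $\eta$ in $C^2(J)$.

THEOREM 3.3. *Assume* C.1, C.2 *and* C.4, *and let $r_\alpha=E\ell_\alpha(s_\alpha(0),Z)$. Thus $r_\alpha=2\sigma^2/(5B)$ if $\alpha>2/5$, and $r_\alpha=\sigma^2/(2B)$ if $\alpha<2/5$.*

(i) *Every sequence of selectors $\hat h$ satisfies*
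$$\lim_{\lambda\to\infty}\lim_{c\to\infty}\liminf_{n\to\infty}\sup_{P\in\mathcal P_n(c)}E_P\big[n^{2\alpha}R(\hat h)\wedge\lambda\big]\ge r_\alpha .$$

(ii) *For $\hat h=\hat h_c$ the limit in $n$ exists and equality holds.*

(iii) *If $\alpha\le2/5$, then for every sequence of selectors there are $c$ and $P_n\in\mathcal P_n(c)$ under which $\Gamma(\hat h)/\Gamma(\hat h_0)$ does not tend to $1$ in probability.*

Finally, let $\mathcal K$ be the distribution function of $K$, and put
$$\kappa=\int_Iv^2q,\qquad c_1=\kappa\int(\mathcal K-1_{[0,\infty)})^2,\qquad c_2=\kappa\int\mathcal K(1-\mathcal K).$$

THEOREM 3.4. *Assume* C.1, C.2 *and* C.4.

(i) *If $\tilde h$ minimizes $a/(nh)+bh^4+c_1h/m$, then $\hat h_c/\tilde h\to_P1$. Hence $\hat h_c/h_0\to_P1$ if and only if $\alpha>3/10$. For $\alpha<3/10$, $n^{1/2-\alpha}\hat h_c\to_P(a/c_1)^{1/2}$.*

(ii) *If $\alpha>3/10$, there are $\zeta_n\to_L\zeta_c$ such that*
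$$\log\frac{\hat h_c}{h_0}=-\frac{n^{-1/10}\zeta_n+c_1C_0n^{3/5-2\alpha}}{20bC_0^4}+o_p(n^{-1/10}+n^{3/5-2\alpha}).$$
*Thus $\hat h_c$ has the same limit law as for known $Q$ if and only if $\alpha>7/20$.*

(iii) *Let $\alpha<2/5$ and $\varkappa=\min\{\alpha,(1-\alpha)/3\}$. Then $P(Z_n<0)$ and $P(Z_n>0)$ tend to $1/2$. Given $Z_n<0$, $n^{\alpha/2}\hat h_0\to_L\{|Z|/(kB)\}^{1/2}$. Given $Z_n>0$, $n^\varkappa\hat h_0$ converges in law to the minimizer over $t>0$ of*
$$2k|Z|t^2+at^{-1}1_{\{\alpha\ge1/4\}}-c_2t\,1_{\{\alpha\le1/4\}}.$$

REMARK 3.1 (Relation to Patil's theorems). Theorems 3.1 and 3.2 of Patil (1993) use $\tau_0^2$ in all cases. This is correct for the complete-sample density. It is in general too small for the hazard rate and too large for the censored density. The latter is an instance of the gain from estimating known weights [Robins, Rotnitzky and Zhao (1994)].

The discrepancy arises in the proof of his Lemma 4.3, where the derivative of $\Gamma-\bar\Gamma$ at $h_0$ is found to be $O_p(n^{-3/4})$. By Lemma 4.4 below, it has order $n^{-7/10}$ unless $Z=0$.

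REMARK 3.2 (Scope of the minimax result). The bound is also attained by $h_0$, so the two bandwidths compared by Patil tie to first order. The censored $X_i$ are withheld from the selector because they would supply a root-$n$ denominator. We make no minimax claim for $\alpha=1/2$.

In the proofs, $D=h\,d/dh$ and $N(h)=(nh)^{-1}+h^4$. Generic positive constants are denoted by $C$.

PROOF OF THEOREM 3.1. For later use, we allow the target in $\Gamma$ to be $\eta+\delta\varphi_n$, with $r$ and $Z_n=O_p(1)$ defined as in Lemma 4.4. The theorem is the case $\varphi_n=0$. We shall prove that
$$s(\hat h_0)=s_\alpha(Z_n)+o_p(1),\qquad s(\hat h_c)=s_\alpha(0)+o_p(1),\qquad n^{2\alpha}R(\hat h_c)=\ell_\alpha(s_\alpha(0),Z_n)+o_p(1),\tag{3.1}$$
and that, for each $\lambda$, uniformly on $\mathcal H_n$,
$$n^{2\alpha}R(h)\wedge\lambda\ge\ell_\alpha(s(h),Z_n)\wedge\lambda-o_p(1).\tag{3.2}$$

First let $\alpha\le2/5$. Lemmas 4.2 and 4.4 give, uniformly in $h$ and with $s=s(h)$,
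$$n^{2\alpha}\{\Gamma(h)-\|r\|^2\}=(1+o_p(1))\Lambda^n(s)+2sZ_n+o_p(1),\tag{3.3}$$
where
$$\Lambda^n(s)=Bs^2+n^{5\alpha/2-1}a(k/s)^{1/2}.$$
Up to a term free of $h$, $n^{2\alpha}CV$ has the same expansion without $2sZ_n$.

Where $\Lambda^n$ is large, so is the right side of (3.3). Where it is bounded, the error is $o_p(1)$. If $\alpha=2/5$, then $\Lambda^n=\Lambda_\alpha$. If $\alpha<2/5$, then $\Lambda^n\ge\Lambda_\alpha$, the difference tends to zero uniformly for $s\ge s(h_0)$, and $s(h_0)\to0$. In both cases the minimum of (3.3) equals $\min_s\{\Lambda_\alpha(s)+2sZ_n\}+o_p(1)$, and $\Lambda^n(s(\hat h_c))=\min\Lambda_\alpha+o_p(1)$. Strict convexity now gives (3.1) and (3.2). Also $\Gamma(\hat h_0)=O_p(n^{-2\alpha})$.

Next let $\alpha>2/5$. The same lemmas give $D\Gamma=DM+o_p(N)$ uniformly on $\mathcal H_n$ and, uniformly on $[h_0/2,2h_0]$,
$$D\Gamma(h)=DM(h)+4k\delta h^2Z_n+O_p(n^{-9/10})+o_p(\delta n^{-2/5}).\tag{3.4}$$
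By (4.3), $DM(h)$ has the sign of $h-h_0$, and
$$|DM(h)|\ge C^{-1}N(h)\min\{1,|\log(h/h_0)|\}.$$
So for large $s_1$, with probability close to one, $\Gamma$ decreases where $s(h)<-s_1$ and increases where $s(h)>s_1$. Since $D^2M\sim20bh_0^4$ near $h_0$, integration of (3.4) gives
$$n^{2\alpha}\{\Gamma(h)-\Gamma(h_0)\}=\tfrac52Bs^2+2sZ_n+o_p(1),\qquad|s|\le s_1 .$$
The same statements hold for $CV$ with $Z_n$ replaced by zero. This proves (3.1) and (3.2). Here $\Gamma(\hat h_0)/M(h_0)\to_P1$.

Parts (i) and (ii) follow by computing $s_\alpha$. Part (iii) follows from the orders found for $\Gamma(\hat h_0)$, because $\ell_\alpha(s_\alpha(0),z)>0$ for $z<0$. □

PROOF OF THEOREM 3.2. Expansion (3.4) and the monotonicity argument remain valid for $\alpha=1/2$. They show that $\log(\hat h_0/h_0)$ and $\log(\hat h_c/h_0)$ are $O_p(n^{-1/10})$. In that range, Lemmas 4.2(iii) and 4.4 give uniformly
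$$D\Gamma(h)=20bh_0^4\log(h/h_0)+U_0+4kh_0^2\xi_n+o_p(n^{-9/10}),$$
$$D\,CV(h)=20bh_0^4\log(h/h_0)+U_c+o_p(n^{-9/10}).$$
Setting these to zero and applying Lemma 4.3 gives the first limit. Integration gives $R(\hat h_c)=10bh_0^4\log^2(\hat h_c/\hat h_0)+o_p(n^{-1})$. The second limit follows from $\int(L-K)^2=\int L^2$ and $bC_0^5=a/4$.

Put $\varphi=w\eta''$ and $\psi_0=\varphi(X)\Delta/Q(X)-\int\varphi\eta$. In case (a), $\psi=\psi_0$.

In case (b), $\rho=-(Q_n-Q)/Q+O_p(n^{-1})$, so $\psi=\varphi(X)\Delta/Q(X)-\int_{-\infty}^X\varphi v$. This is the integral of $\varphi/Q$ against the failure martingale, and its variance is $\int\varphi^2v$.

In case (c), let $\mathcal M_i(t)=1_{\{X_i\le t,\Delta_i=0\}}-\int_{-\infty}^{t\wedge X_i}dH/(1-H)$. The Kaplan–Meier representation [Lo and Singh (1986)] gives, uniformly on $J$,
$$\rho(x)=\frac1n\sum_i\int_{-\infty}^x\frac{d\mathcal M_i}{1-F}+o_p(n^{-1/2}).$$
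Hence $\psi=\psi_0+\psi_1$, where $\psi_1=\int(\int_t^\infty\varphi\eta)(1-F(t))^{-1}d\mathcal M(t)$. The variance of $\psi_1$ is the integral subtracted in (c). On $\{\Delta=1\}$ only the compensator contributes to $\psi_1$, so Fubini's theorem gives $E\psi_0\psi_1=-E\psi_1^2$. In cases (b) and (c), C.3 follows from Donsker's theorem. □

PROOF OF THEOREM 3.3. Let $P_0$ be the given model, and put $\Theta_n=m^{-1/2}\sum_j\{\Psi(Y_j)-E\Psi(Y_1)\}$. For $P_n\in\mathcal P_n(c)$, the likelihood ratio $\prod_j(1+\delta\psi(Y_j))$ has bounded second moment under $P_0$. Thus $P_n$ is contiguous to $P_0$.

The functions $\varphi_n=(\eta_{P_n}-\eta)/\delta$ are bounded and equicontinuous on $J$. So (3.1) and (3.2) hold under both models, with
$$Z_n=-\delta^{-1}\langle\eta'',v(Q_n-Q_{P_n})\rangle+o_p(1)=E_0\{\psi(Y_1)\Psi(Y_1)\}-\Theta_n+o_p(1).\tag{3.5}$$
Under $P_n$ this tends in law to $N(0,\sigma^2)$. By (3.1), the truncated risk of $\hat h_c$ tends to $E[\ell_\alpha(s_\alpha(0),Z)\wedge\lambda]$ along every such sequence. This proves (ii).

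For (i) we average over a least favorable family, as in Hájek (1972). Choose centered $\psi_n\in C^1$, with $\psi_n$ and $\psi_n'$ uniformly bounded, converging uniformly to $\Psi-E\Psi(Y_1)$. The models $P_{n,\theta}$ with $\psi=\theta\psi_n$, $|\theta|\le\theta_0$, lie in $\mathcal P_n(C\theta_0)$. Under $P_0$ their log-likelihood ratios are $\theta\Theta_n-\theta^2\sigma^2/2+o_p(1)$, and (3.5) becomes $Z_n=\theta\sigma^2-\Theta_n+o_p(1)$.

The function $\ell_\alpha(s,z)\wedge\lambda$ is Lipschitz in $z$ on bounded sets, uniformly in $s$. Hence (3.2) gives, for $0<z_0<\theta_0\sigma^2$,
$$E_{n,\theta}[n^{2\alpha}R(\hat h)\wedge\lambda]\ge E_0\Big[1_{\{|\Theta_n|\le\theta_0\sigma^2-z_0\}}e^{\theta\Theta_n-\theta^2\sigma^2/2}\big\{\ell_\alpha(s(\hat h),\theta\sigma^2-\Theta_n)\wedge\lambda\big\}\Big]-o(1).$$
Average over $|\theta|\le\theta_0$ and substitute $z=\theta\sigma^2-\Theta_n$. The exponent becomes $(\Theta_n^2-z^2)/(2\sigma^2)$, and the range of $z$ contains $[-z_0,z_0]$. Since $\Theta_n\to_LN(0,\sigma^2)$, the lower limit of the average risk is at least
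$$\Big(1-\frac{z_0}{\theta_0\sigma^2}\Big)\inf_sE\big[\ell_\alpha(s,Z)\wedge\lambda;\ |Z|\le z_0\big].\tag{3.6}$$

For $|z|\le z_0$ we have $\ell_\alpha(s,z)=\Lambda_\alpha(s)+O(1+\Lambda_\alpha(s)^{1/2})$. So, for large $\lambda$, each $s$ has either $\ell_\alpha(s,\cdot)\ge\lambda/2$ throughout $[-z_0,z_0]$, or $\ell_\alpha(s,\cdot)\le\lambda$ throughout. In the first case $s$ is worse than $s_\alpha(0)$. In the second, the symmetry of $Z$ removes the term $2sZ$, and again $s$ is no better than $s_\alpha(0)$. The infimum in (3.6) therefore equals $E[\ell_\alpha(s_\alpha(0),Z);|Z|\le z_0]$. Letting $\theta_0$, $\lambda$ and $z_0$ tend to infinity in that order proves (i).

Part (iii) follows from (i), since $r_\alpha>0$ and $\Gamma(\hat h_0)=O_p(n^{-2\alpha})$ under every $P_n\in\mathcal P_n(c)$. □

PROOF OF THEOREM 3.4. The function $f(h)=a/(nh)+bh^4+c_1h/m$ satisfies $D^2f\ge f$. Hence $f(h)\ge f(\tilde h)\cosh\log(h/\tilde h)$, and (4.9) gives (i). Part (ii) follows from (i), (4.11) and Lemma 4.3, with $\zeta_n=n^{9/10}U_c$.

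The statement for $Z_n<0$ in (iii) follows from (3.1). For the other, work on $\{Z_n\ge z\}$ with $z>0$. Put $h=tn^{-\varkappa}$ in (4.10) and divide by $\delta n^{-2\varkappa}$. The coefficients of $t^{-1}$, $t^4$, $t^2$ and $t$ become, up to factors $1+o_p(1)$ that are uniform in $t$,
$$an^{\alpha+3\varkappa-1},\qquad bn^{\alpha-2\varkappa},\qquad2kZ_n,\qquad-c_2n^{\varkappa-\alpha}.$$
This gives the stated criterion, locally uniformly on $(0,\infty)$.

The term in $t^2$ excludes large $t$. If $\alpha\ge1/4$, the term in $t^{-1}$ excludes small $t$. If $\alpha<1/4$, the criterion is at least $-(c_2+o_p(1))t$, while its limiting minimum is negative, so small $t$ is again excluded. The limiting minimizer is unique. Letting $z\downarrow0$ completes the proof. □

**4. Lemmas.** Conditions C.1 and C.2 are assumed throughout. Functions on $J$ are extended by zero, and $K_hf$ means $K_h*f$. Put
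$$p_i=\frac{\Delta_i1_J(X_i)}{nQ(X_i)},\qquad\nu_i(\varphi)=p_i\varphi(X_i)-\frac1n\int\varphi\eta,$$
$$\nu=\sum_i\nu_i,\qquad U(f)=\sum_{i\ne j}(\nu_i\otimes\nu_j)(f).$$
The variables $\nu(\varphi)$ and $U(f)$ are centered, and
$$E\nu(\varphi)^2\le Cn^{-1}\|\varphi\|_2^2,\qquad EU(f)^2\le Cn^{-2}\iint f^2 .\tag{4.1}$$

Define
$$P_h(x,y)=\int_IK_h(z-x)K_h(z-y)\,dz,\qquad A_h(x,y)=P_h(x,y)-K_h(x-y)\{w(x)+w(y)\},$$
$$d(h)=\sum_ip_i^2P_h(X_i,X_i),\qquad\beta_h=K_h\eta-\eta,\qquad\gamma_h=K_h(w\beta_h)-w\beta_h .$$
For $l\le2$, the kernels $D^lP_h$ and $D^lA_h$ are bounded by $C/h$ and vanish unless $|x-y|\le2h$. Regarding $A_h$ as an integral operator, we have $A_h\eta=\gamma_h-w\eta$.

We also have $D^lK_h=(K^{[l]})_h$, where $K^{[l]}$ is bounded, symmetric and supported in $[-1,1]$, and has integral zero for $l=1,2$. Taylor's theorem and continuity of translation in $L^2$ give, for $l\le2$ and uniformly on $\mathcal H_n$,
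$$\sup_I|D^l\beta_h-2^lkh^2\eta''|=o(h^2),\qquad\|D^l\gamma_h\|_2=o(h^2),\tag{4.2}$$
$$D^lM(h)=(-1)^la/(nh)+4^lbh^4+o(N(h)).\tag{4.3}$$
Finally, put $e=\max(\delta,n^{-2/5})$ and $W(h)=e+N(h)/e$.

LEMMA 4.1. *Let $V(h)$ be a continuously differentiable process with values in a Hilbert space, and put $\pi(h)=E|V(h)|^2+E|DV(h)|^2$.*

(i) *If $\pi\le ChN_1^2$ on $\mathcal H_n$, where $N_1=N$ or $N_1=N+h/m$, then $\sup_{\mathcal H_n}|V|/N_1\to_P0$.*

(ii) *If $\pi\le\varepsilon N$ on $\mathcal H_n$, then $E\sup_{\mathcal H_n}|V|^2/W^2\le C\varepsilon$.*

(iii) *If $\pi\le\pi_n$ on $[h_0/2,2h_0]$, then $\sup|V|=O_p(\pi_n^{1/2})$ there. Moreover, $V(h)-V(h_0)=o_p(\pi_n^{1/2})$ uniformly for $|\log(h/h_0)|\le\varepsilon_n$, whenever $\varepsilon_n\to0$.*

PROOF. On an interval whose endpoints have ratio between 2 and 4,
$$\sup|V|^2\le C\int(|V|^2+|DV|^2)\,dh/h .\tag{4.4}$$
Partition $\mathcal H_n$ into such intervals, with left endpoints $h_j$. Part (i) follows from $\sum h_j\le C/\log n$. For (ii), note that $N/W^2\le\min(N/e^2,e^2/N)$. These minima have a bounded sum over the $h_j$, because $N(h_j)$ grows geometrically on either side of $n^{-1/5}$. Part (iii) follows from (4.4) and the Cauchy–Schwarz inequality. □

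LEMMA 4.2. *There is a variable $c_n$, free of $h$, such that $V_0=\bar\Gamma-M$ and $V_c=\overline{CV}-c_n-M$ have the following properties.*

(i) *They and their $D$-derivatives are $o_p(N)$ uniformly on $\mathcal H_n$.*

(ii) *Their $D$-derivatives are $O_p(n^{-9/10})$ uniformly on $[h_0/2,2h_0]$.*

(iii) *Put $U_0=U(DP_{h_0})$ and $U_c=U(DA_{h_0})$. Uniformly for $|\log(h/h_0)|\le\varepsilon_n\to0$,*
$$DV_0=U_0+4kh_0^2\nu(w\eta'')+o_p(n^{-9/10}),\qquad DV_c=U_c+o_p(n^{-9/10}).$$

PROOF. Separating the diagonal and centering each observation gives
$$\bar\Gamma=d+U(P_h)+2\nu(K_h(w\beta_h))+\|\beta_h\|^2-n^{-1}\{2\nu(P_h\eta)+\|K_h\eta\|^2\},\tag{4.5}$$
$$\overline{CV}=c_n+d+U(A_h)+(1-n^{-1})\{2\nu(\gamma_h)+\|\beta_h\|^2\},\tag{4.6}$$
where $c_n=-(1-n^{-1})\{2\nu(w\eta)+\|\eta\|^2\}$.

For $l\le2$, the variance of $D^ld$ is $O(n^{-3}h^{-2})$, and the terms multiplied by $n^{-1}$ are $O(n^{-1})$ in $L^2$. By (4.1) and (4.2), $D^lV_0$ and $D^lV_c$ therefore have second moments at most
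$$C(n^{-2}h^{-1}+n^{-1}h^4)\le ChN^2.$$
Lemma 4.1 gives (i) and (ii), and reduces (iii) to $h=h_0$. There we use (4.1), (4.2) and $\|D\{K_h(w\beta_h)\}-2kh^2w\eta''\|_2=o(h^2)$. □

LEMMA 4.3. *For bounded centered $\psi$ with variance $\tau^2$, the vector $(n^{9/10}U_0,\,n^{9/10}U_c,\,n^{-1/2}\sum\psi(X_i,\Delta_i))$ converges in law to $(\zeta_0,\zeta_c,\xi)$.*

PROOF. We use the martingale argument of Hall (1984). A linear combination of the first two coordinates is a degenerate statistic $\sum_{i<j}\Omega(O_i,O_j)$, where $O_i=(X_i,\Delta_i)$. Within $I$ and away from its endpoints, $DP_h=(\Phi_0)_h(x-y)$ and $DA_h=(\Phi_c)_h(x-y)$. Hence $n^2E\Omega^2/2$ tends to the required variance. The bounds on the kernels give $n^3E\Omega^4\to0$ and, by Schur's test, $\|\Omega\|_{\rm op}=O(n^{-11/10})$.

The martingale differences $n^{-1/2}\psi(O_j)+\sum_{i<j}\Omega(O_i,O_j)$ have fourth moments summing to $O(n^{-1}+n^3E\Omega^4)$. In the sum of their conditional variances, the cross term has second moment $O(n^2\|\Omega\|_{\rm op}^2)$. The quadratic term has variance $O(n^4\|\Omega\|_{\rm op}^2E\Omega^2+n^3E\Omega^4)$. All these quantities tend to zero. The martingale central limit theorem [Hall and Heyde (1980), Corollary 3.1] and the Cramér–Wold device finish the proof. □

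LEMMA 4.4. *Assume* C.3. *Let $\varphi_n$ be nonrandom, uniformly bounded and equicontinuous on $J$, and take $\eta+\delta\varphi_n$ as the target in $\Gamma$. Put $r=\eta\rho-\delta\varphi_n$ and $Z_n=\delta^{-1}\langle\eta'',r\rangle$. For $l=0,1$ and some $c_n'$ free of $h$, uniformly on $\mathcal H_n$,*
$$D^l\{\Gamma-\bar\Gamma-\|r\|^2\}=2^{l+1}k\delta h^2Z_n+o_p(\delta W),\qquad D^l\{CV-\overline{CV}-c_n'\}=o_p(\delta W).$$

PROOF. By C.3, $\sup_J|\rho|=O_p(\delta)$ and
$$\omega:=\sup\{|\rho(x)-\rho(y)|:x,y\in J,\ |x-y|\le2/\log n\}=o_p(\delta).$$
By Chernoff's bound, with probability tending to one, the $p_i$ attached to any interval of length $u\ge n^{-1}\log n$ sum to at most $Cu$. We work on this event.

We use the following observation twice. Let $\mathcal L_h$ be random linear functionals on the bounded functions on $J$, with norms $O_p(W)$ uniformly in $h$. Suppose that $\mathcal L_h(\varphi)=o_p(W)$ uniformly in $h$ for each fixed continuous $\varphi$. Then the same is true for $\varphi=r/\delta$ and for $\varphi=\{(1+\rho)^2-1\}/\delta$. Indeed, by tightness, each of these lies with high probability within $\varepsilon$ of a fixed finite set of continuous functions. No independence is needed.

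For $\Gamma$, write $\rho_i=\rho(X_i)$ and
$$\eta_n-\eta-\delta\varphi_n=r+(1+\rho)(\bar\eta_n-\eta)+\vartheta_h,\qquad\vartheta_h(x)=\sum_ip_i\{\rho_i-\rho(x)\}K_h(x-X_i).$$
Then $|D^l\vartheta_h|\le C\omega$ on $I$. Lemma 4.1(ii) gives $\|D^l(\bar\eta_n-\eta)\|=O_p(W)$, and Lemma 4.2 gives $\|\bar\eta_n-\eta\|=o_p(1)$, both uniformly. Expanding the square, we obtain
$$D^l\{\Gamma-\bar\Gamma-\|r\|^2\}=2\langle r,D^l\beta_h\rangle+2\nu(D^lK_h(wr))+o_p(\delta W).$$
The first term is handled by (4.2). The functional $\varphi\mapsto\nu(D^lK_h(w\varphi))$ has norm $O_p(W)$ by Lemma 4.1(ii). For fixed $\varphi$, its value and the $D$-derivative of its value have second moments $O(n^{-1})=o(N)$. So Lemma 4.1(ii) and the observation show that the second term is $o_p(\delta W)$.

For $CV$, use the identity
$$(1+\rho_i)(1+\rho_j)=\tfrac12\{(1+\rho_i)^2+(1+\rho_j)^2-(\rho_i-\rho_j)^2\}.$$
Together with $A_h\eta=\gamma_h-w\eta$, it gives the exact formula
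$$CV-\overline{CV}=c_n'+\mathcal L_h\big((1+\rho)^2-1\big)-\tfrac12\sum_{i\ne j}p_ip_j(\rho_i-\rho_j)^2A_h(X_i,X_j).\tag{4.7}$$
Here $c_n'=-(1-n^{-1})\sum p_i\{(1+\rho_i)^2-1\}(w\eta)(X_i)$ and $\mathcal L_h(\varphi)=\sum p_i\varphi(X_i)t_i(h)$, with
$$t_i(h)=p_iP_h(X_i,X_i)+\sum_{j\ne i}\nu_j(A_h(X_i,\cdot))+(1-n^{-1})\gamma_h(X_i).$$
The last term of (4.7) and its $D$-derivative are $O(\omega^2)=o_p(\delta W)$.

For $l\le2$ we have $E\sum p_i(D^lt_i)^2\le CN$. Apply Lemma 4.1(ii) to the vector $(p_i^{1/2}D^lt_i)_{i\le n}$. By Cauchy–Schwarz, $\mathcal L_h$ and $D\mathcal L_h$ then have norms $O_p(W)$. For fixed $\varphi$,
$$\mathcal L_h(\varphi)=\sum_ip_i^2\varphi(X_i)P_h(X_i,X_i)+U\big(\varphi(x)A_h(x,y)\big)+(1-n^{-1})\Big\{\nu(A_h(\varphi\eta))+\sum_ip_i(\varphi\gamma_h)(X_i)\Big\}.$$
This and its first two $D$-derivatives have second moments $O((nh)^{-2}+n^{-1})+o(h^4)=o(N)$. Lemma 4.1(ii) and the observation complete the proof. □

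In the last two lemmas, $r=\eta\rho$, $\tilde\beta_h=K_hr-r$ and $N_1=N+h/m$.

LEMMA 4.5. *Under* C.4, *uniformly on $\mathcal H_n$:*

(i) *$D^l\|\tilde\beta_h\|^2=(c_1+o_p(1))h/m$ for $l=0,1$, and $\|K_hr\|^2-\|r\|^2=-(c_2+o_p(1))h/m$.*

(ii) *$\|D^l\tilde\beta_h\|^2+\|D^l\{K_h(wr)-wr\}\|_2^2=O_p(h/m)$ for $l\le2$.*

(iii) *$\langle\beta_h,\tilde\beta_h\rangle=o_p(N_1)$. On $[h_0/2,2h_0]$, its $D$-derivative is $O_p(\delta h_0^3+\delta^2h_0^{5/2})$.*

PROOF. Put $G_m=Q_n-Q$ and $\nabla_uf(x)=f(x+u)-f(x)$. We first show that, for $\varphi$ continuous on $J$ and uniformly in $0<|u|\le2/\log n$,
$$\int_I\varphi\,(\nabla_uG_m)^2=\Big(\int_I\varphi q+o_p(1)\Big)\frac{|u|}m .\tag{4.8}$$
Take $u>0$; the other case is symmetric. Expand the square as $m^{-2}$ times a double sum over the $Y_j$.

The $j$th diagonal term is $u\{(\varphi w)(Y_j)+o(1)\}$, unless $Y_j$ is within $2/\log n$ of an endpoint of $I$, in which case it is $O(u)$. The diagonal therefore gives the right side of (4.8).

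The off-diagonal part is a degenerate $U$-statistic. Its kernel is the doubly centered version of
$$\int_I\varphi(x)1_{\{\max(y,y')-u\le x<\min(y,y')\}}\,dx .$$
This function is Lipschitz in $u$. Both it and $u$ times its $u$-derivative are bounded by $Cu1_{\{|y-y'|\le u\}}$, and so have second moments $O(u^3)$. By (4.4), the off-diagonal part multiplied by $m/u$ has expected squared supremum $O(u)$ on $[u,2u]$. Summing over dyadic intervals proves (4.8).

Now $r=-vG_m+r_2$, where $r_2=vG_m^2/Q_n$. With probability tending to one,
$$|\nabla_ur_2|\le C\sup|G_m|\,\{|\nabla_uG_m|+|u|\sup|G_m|\},\qquad|\nabla_u(vG_m)-v\nabla_uG_m|\le C|u|\sup|G_m| .$$
Hence (4.8) gives, uniformly in $u$,
$$S(u):=\|\nabla_ur\|^2=(\kappa+o_p(1))|u|/m,\qquad\|\nabla_ur_2\|^2=O_p(\delta^2|u|/m).$$
Also $\|\nabla_u(wr)\|_2^2\le S(u)+2|u|\sup r^2$. Since $D^l(K_hf-f)=\int K^{[l]}(t)\nabla_{ht}f\,dt$, part (ii) follows.

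The oscillation of $r$ over distances $2/\log n$ is $o_p(\delta)$. So, for $|y|,|y'|\le h$,
$$2\langle\nabla_yr,\nabla_{y'}r\rangle=S(y)+S(y')-S(y-y')+o_p(h/m),$$
$$\int_I\{r(x+y)r(x+y')-r(x)^2\}\,dx=-\tfrac12S(y-y')+\tfrac12(y+y')\{r(T_1)^2-r(T_0)^2\}+o_p(h/m).$$
Integrate both identities against $K_h(y)K_h(y')$, and the first also against its $D$-derivative. The term in $y+y'$ vanishes by symmetry. For independent $\epsilon,\epsilon'$ with density $K$,
$$\tfrac12E|\epsilon-\epsilon'|=\int\mathcal K(1-\mathcal K),\qquad E|\epsilon|-\tfrac12E|\epsilon-\epsilon'|=\int(\mathcal K-1_{[0,\infty)})^2 .$$
This proves (i).

In (iii), $r_2$ contributes $O_p(\delta h^2(h/m)^{1/2})$ to the inner product and to its $D$-derivative. The contribution of $vG_m$ is a centered average of $m$ terms
$$\langle\beta_h,K_hf_y-f_y\rangle,\qquad f_y=v1_{(-\infty,y)},\quad y=Y_j.$$
The $f_y$ have uniformly bounded variation, so these terms and their first two $D$-derivatives are $O(h^3)$. The corresponding averages have second moments $O(h^6/m)\le ChN_1^2$, and Lemma 4.1 applies. □

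LEMMA 4.6. *Under* C.4, *uniformly on $\mathcal H_n$ and up to terms free of $h$,*
$$CV(h)=a/(nh)+bh^4+c_1h/m+o_p(N_1),\tag{4.9}$$
$$\Gamma(h)=a/(nh)+bh^4+2k\delta Z_nh^2-c_2h/m+o_p(N_1+\delta h^2).\tag{4.10}$$
*If $\alpha>3/10$, then uniformly for $|\log(h/h_0)|\le\varepsilon_n\to0$,*
$$D\,CV(h)=DM(h)+U_c+c_1h_0/m+o_p(n^{-9/10}+h_0/m).\tag{4.11}$$

PROOF. Condition on the $Y_j$, within an event of probability close to one on which $\sup|\rho|\le C\delta$ and the bounds of Lemma 4.5(ii) hold with a fixed constant. A star marks quantities formed with $Q_n$ and $\eta^*=g/Q_n=\eta+r$ in place of $Q$ and $\eta$. The identities (4.5) and (4.6) need no smoothness. They therefore apply to $\bar\Gamma^*=\|\eta_n-\eta^*\|^2$ and to $\overline{CV}^*=CV$, with $\beta_h^*=\beta_h+\tilde\beta_h$. Moreover,
$$\Gamma=\bar\Gamma^*+2\langle\beta_h^*,r\rangle+2\nu^*(K_h(wr)-wr)+2\nu^*(wr)+\|r\|^2,$$
and the last two terms are free of $h$.

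By (4.1) and Lemma 4.5(ii), all the centered terms that depend on $h$, and their first two $D$-derivatives, have conditional second moments at most
$$C\{n^{-2}h^{-1}+n^{-1}(h^4+h/m)\}\le ChN_1^2.$$
They are thus uniformly $o_p(N_1)$. The conditional mean of $D^ld^*$ differs from $ED^ld$ by $O(\delta/(nh))$. The remaining terms are $\|\beta_h^*\|^2$ in $CV$, and
$$\|\beta_h^*\|^2+2\langle\beta_h^*,r\rangle=\|\beta_h\|^2+2\langle\beta_h,\tilde\beta_h\rangle+2\langle\beta_h,r\rangle+\|K_hr\|^2-\|r\|^2$$
in $\Gamma$. Lemma 4.5 and (4.2) now give (4.9) and (4.10).

Let $\alpha>3/10$ and $h\in[h_0/2,2h_0]$. Then $h/m=o(h^4)$, so $\|D^l\gamma_h^*\|_2=o(h^2)$ and $\nu^*(D\gamma_h^*)=o_p(n^{-9/10})$ uniformly. The quantities $\delta/(nh)$, $\delta h^3$ and $\delta^2h^{5/2}$ are all $o(n^{-9/10})$. Finally, $U^*(f)=U\big((1+\rho(x))(1+\rho(y))f(x,y)\big)$, so (4.1) gives $U^*(DA_{h_0})-U_c=O_p(\delta n^{-9/10})$. Differentiating the starred form of (4.6), and applying Lemmas 4.1(iii) and 4.5, proves (4.11). □
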